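# Uniform Weak\* Sequential Compactness and Limit Derivatives

Claude

*Autonomous unpublished manuscript*

Borwein and Fitzpatrick proved that, in the dual of a subspace of a weakly compactly generated space, every topological weak\* limit of nested bounded sets is a sequential limit. For subsets of the dual unit ball, we bound the number of inaccurate terms of a suitable approximating sequence by a function of the test vector and the tolerance alone. The existence of such a bound characterizes subspaces of weakly compactly generated spaces, as does its counterpart for limit derivatives of 1-Lipschitz functions. We also show that the terms can always be selected without knowledge of the later sets exactly when the space is weakly Lindelöf determined.

*Keywords:* Asplund space, bornological limit derivative, Corson compact, modulus of convergence, weakly compactly generated, weakly Lindelöf determined, weak\* angelic.

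*2020 Mathematics Subject Classification:* Primary: 46B26, 49J52. Secondary: 46B50, 54D55.

## 1. Introduction

This note strengthens the theorem of Borwein and Fitzpatrick on sequential and topological weak\* limits, and determines the spaces in which the stronger forms hold.

Let $E$ be a real Banach space and $B^*$ the closed unit ball of $E^*$. A bar over a subset of a dual space denotes weak\* closure. For nested bounded sets $A_1\supseteq A_2\supseteq\cdots$ in $E^*$ put

$$\mathcal L_t:=\bigcap_{n=1}^\infty\overline{A_n},\qquad \mathcal L_\sigma:=\{\text{weak}^*\lim x_n^*: x_n^*\in A_n\text{ for all }n\}.$$

According to [4, Theorem 2.3], $\mathcal L_\sigma$ is dense in $\mathcal L_t$ when $B^*$ is weak\* sequentially compact, and $\mathcal L_\sigma=\mathcal L_t$ when $E$ is a subspace of a weakly compactly generated (WCG) space. Remark 2.4 of that paper asks whether the second assertion has a converse. It also records an extension, due to Vanderwerff, which covers the weakly Lindelöf determined (WLD) spaces.

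For the equality alone, general topology supplies the best hypothesis. Compact Fréchet–Urysohn spaces are countably bisequential (see [19]). Hence $\mathcal L_\sigma=\mathcal L_t$ for all nested bounded sequences exactly when $B^*$ is weak\* *angelic*, that is, when closures of subsets of $B^*$ are attained by sequences. In particular the literal converse is false. We claim no novelty for this, and we improve the conclusion instead.

Our main result (Theorems 2.3 and 3.3) is the following.

> $E$ is a subspace of a WCG space **if and only if** there is an integer-valued function $N$ such that, for all nested $A_n\subseteq B^*$ and all $x^*\in\mathcal L_t$, some choice of $x_n^*\in A_n$ satisfies
> $$\#\{n:|\langle x_n^*-x^*,x\rangle|>\varepsilon\}\le N(x,\varepsilon)\qquad(x\in E,\ \varepsilon>0).$$

Here $N$ depends neither on the sets nor on the limit. The same equivalence holds for limit derivatives of 1-Lipschitz functions, in any bornology (Theorems 2.8 and 3.5).

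Our second result is that $x_n^*$ can always be chosen as a function of $x^*,A_1,\dots,A_n$ if and only if $E$ is WLD. In that case nestedness can be dropped, with the lower limit of the sets replacing $\mathcal L_t$ (Theorem 3.8). Theorem 3.10 gives the corresponding characterization for operators. Earlier results without nestedness treat convex sets [10] and convex functions [26] in WCG spaces.

Section 2 constructs the sequences and Section 3 proves the converses, using theorems of Fabian, Montesinos and Zizler [9] and of Gruenhage [12]. Section 4 shows what can go wrong when $B^*$ is merely angelic. Its last example assumes Martin's axiom.

## 2. Positive results

We begin with two selection theorems for sets and then apply them to derivatives.

A Banach space is *WCG* if some weakly compact subset has dense linear span. It is *WLD* if it has a subset $\Gamma$ with dense span such that the *support* $\{\gamma\in\Gamma:\langle x^*,\gamma\rangle\ne0\}$ of every functional $x^*$ is countable. A compact space is *Corson* if it embeds in the set of countably supported points of some $\mathbb R^I$. We use these standard facts.

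**Proposition 2.1.**

(a) ([1]; see also [8].) *A WCG space $Y$ contains a bounded set $\Gamma$ with dense span such that $\{\gamma\in\Gamma:|\langle y^*,\gamma\rangle|>\varepsilon\}$ is finite for all $y^*\in Y^*$ and $\varepsilon>0$.*

(b) (See [2], [13].) *$E$ is WLD if and only if $B^*$ is Corson compact in the weak\* topology. In that case every separable subspace lies in the range of a projection of norm at most one with separable range.*

**Definition 2.2.** A *modulus* on $E$ is a function $N:E\times(0,\infty)\to\{0,1,2,\dots\}$. A sequence $(x_n^*)$ *converges to $x^*$ with modulus $N$* if

$$\#\{n:|\langle x_n^*-x^*,x\rangle|>\varepsilon\}\le N(x,\varepsilon)\qquad\text{for all }x\in E,\ \varepsilon>0.$$

This implies weak\* convergence and is inherited by subsequences. For sequences in $B^*$ it also gives a rate of convergence in the mean:

$$\frac1n\sum_{k=1}^n|\langle x_k^*-x^*,x\rangle|\le\omega_n(x):=\inf_{\varepsilon>0}\Big(\varepsilon+\frac{2\|x\|N(x,\varepsilon)}n\Big),\qquad\omega_n(x)\to0.\tag{1}$$

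The sets in the next theorem need not be nested.

**Theorem 2.3.** *Let $E$ be a subspace of a WCG space $Y$, and let $\Gamma\subseteq Y$ be as in Proposition 2.1(a). There is a modulus $N$ on $E$ such that the following hold whenever $A_n\subseteq B^*$ and $x^*\in\overline{A_n}$ for all $n$.*

(a) *Given numbers $\varepsilon_n>0$, there are $x_n^*\in A_n$ and extensions $d_n\in2B_{Y^*}$ of $x_n^*-x^*$ such that, for each $\gamma\in\Gamma$, the inequality $|\langle d_n,\gamma\rangle|\le\varepsilon_n$ fails for at most one $n$.*

(b) *There are $x_n^*\in A_n$ converging to $x^*$ with modulus $N$.*

*If $E=Y$, then $N(\cdot,\varepsilon)$ can be taken bounded on $\Gamma$ for every $\varepsilon>0$.*

**Proof.** (a) The restriction map $R:B_{Y^*}\to B^*$ is weak\* continuous and onto. Put $H_n:=R^{-1}(A_n)$. The compact set $R(\overline{H_n})$ contains $A_n$, so $x^*=Rz_n^*$ for some $z_n^*\in\overline{H_n}$.

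Suppose $d_k$ has been defined for $k<n$. The set

$$\Gamma_n:=\{\gamma\in\Gamma:|\langle d_k,\gamma\rangle|>\varepsilon_k\text{ for some }k<n\}$$

is finite. Hence some $y_n^*\in H_n$ satisfies $|\langle y_n^*-z_n^*,\gamma\rangle|\le\varepsilon_n$ for all $\gamma\in\Gamma_n$. Put $x_n^*:=Ry_n^*$ and $d_n:=y_n^*-z_n^*$. If the inequality in (a) fails for $\gamma$ at an index $k$, then $\gamma\in\Gamma_n$ for all $n>k$, so it never fails again.

(b) For each $x\in E$ and $\varepsilon>0$, fix a combination $v=\sum_{i=1}^rc_i\gamma_i$ of elements of $\Gamma$ with $\|x-v\|\le\varepsilon/4$. Define

$$N(x,\varepsilon):=r+\#\Big\{n:2^{-n}\sum_{i=1}^r|c_i|>\varepsilon/2\Big\}.$$

Apply (a) with $\varepsilon_n=2^{-n}$. For all but at most $r$ indices $n$,

$$|\langle x_n^*-x^*,x\rangle|\le2\|x-v\|+|\langle d_n,v\rangle|\le\frac\varepsilon2+2^{-n}\sum_{i=1}^r|c_i|.$$

This proves (b). For the last assertion, use the one-term combination $v=x$ whenever $x\in\Gamma$. □

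**Remark 2.4.** The proof of (a) is a gliding hump argument; a similar selection appears in [3, Lemma 3.2]. Counting inaccurate terms is the idea behind Mercourakis's uniform weak convergence [17]. Cesàro convergence of weak\* null sequences in the Mackey topology is studied in [20]. Those notions ask one sequence to behave uniformly over many test vectors. Here one bound serves all sequences of sets at each test vector.

**Definition 2.5.** The *lower limit* $\operatorname{Li}A_n$ consists of the points each of whose weak\* neighbourhoods meets all but finitely many $A_n$. For nested sets it equals $\mathcal L_t$.

A *selection rule* is a map $\sigma$ that assigns to each $x^*\in B^*$ and each finite sequence $A_1,\dots,A_n$ of nonempty subsets of $B^*$ a point $\sigma(x^*;A_1,\dots,A_n)\in A_n$.

The next proof adapts the bookkeeping used for $\Sigma$-products in [11].

**Theorem 2.6.** *If $E$ is WLD, there is a selection rule $\sigma$ such that $\sigma(x^*;A_1,\dots,A_n)\to x^*$ weak\* whenever the sets $A_n\subseteq B^*$ are nonempty and $x^*\in\operatorname{Li}A_n$.*

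**Proof.** Let $\Gamma$ be as in the definition of a WLD space. For each $d\in E^*$ fix a sequence $(\gamma_j(d))_j$ in $\Gamma\cup\{0\}$ which includes the support of $d$. Fix also a choice function on the nonempty subsets of $B^*$.

Suppose $x_k^*$ has been chosen for $k<n$, and write $d_k:=x_k^*-x^*$. Put

$$V_n:=\{y^*\in E^*:|\langle y^*-x^*,\gamma_j(d_k)\rangle|<1/n\text{ for all }j,k<n\},$$

so that $V_1=E^*$. Let $m(n)$ be the largest $m\le n$ for which $A_n\cap V_m\ne\emptyset$, and choose $x_n^*\in A_n\cap V_{m(n)}$. This defines a selection rule.

Let $x^*\in\operatorname{Li}A_n$. Each $V_m$ is a neighbourhood of $x^*$, so $m(n)\to\infty$. If $\gamma=\gamma_j(d_k)$, then $|\langle d_n,\gamma\rangle|<1/m(n)$ as soon as $m(n)>\max(j,k)$. If $\gamma\in\Gamma$ is not of this form, then $\langle d_n,\gamma\rangle=0$ for every $n$. The bounded sequence $(d_n)$ therefore tends to zero on $\Gamma$, and hence on $E$. □

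**Definition 2.7.** As in [4], a *bornology* $\beta$ is a family of bounded sets which covers $E$ and is stable under $A\mapsto-A$. We write $x^*\in\partial_\beta f(x)$ if

$$\liminf_{t\to0+}\ \inf_{h\in A}\Big(\frac{f(x+th)-f(x)}t-\langle x^*,h\rangle\Big)\ge0\qquad\text{for all }A\in\beta.$$

We write $x^*=\nabla_\beta f(x)$ if the expression in parentheses tends to zero uniformly on each $A\in\beta$. The topological limit derivative and subderivative are

$$D_t^\beta f(x):=\bigcap_{r>0}\overline{\{\nabla_\beta f(y):\|y-x\|<r\}},\qquad\partial_t^\beta f(x):=\bigcap_{r>0}\overline{\bigcup_{\|y-x\|<r}\partial_\beta f(y)}.$$

We obtain a uniform version of [4, Theorem 2.6(b), (b′)].

**Theorem 2.8.** *Let $E$ be a subspace of a WCG space and $N$ the modulus of Theorem 2.3. Let $\beta$ be a bornology, let $f$ be 1-Lipschitz near $x$, and let $r_n>0$.*

(a) *For each $x^*\in D_t^\beta f(x)$ there are $x_n$ with $\|x_n-x\|<r_n$ such that $\nabla_\beta f(x_n)\to x^*$ with modulus $N$.*

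(b) *For each $x^*\in\partial_t^\beta f(x)$ there are $x_n$ with $\|x_n-x\|<r_n$ and $x_n^*\in\partial_\beta f(x_n)$ such that $x_n^*\to x^*$ with modulus $N$.*

**Proof.** Decrease $r_n$ so that $f$ is 1-Lipschitz on the open ball of radius $r_n$ about $x$. Let $A_n$ be the set of derivatives, respectively subgradients, at points of that ball. Then $A_n\subseteq B^*$ and $x^*\in\overline{A_n}$, so Theorem 2.3(b) applies. □

For a Lipschitz constant $L>0$ the modulus becomes $N(h,\varepsilon/L)$. Theorem 2.6 allows the function to vary as well.

**Corollary 2.9.** *Let $E$ be WLD, and let the functions $f_n$ be 1-Lipschitz on a common neighbourhood of $x$. Suppose that for every $r>0$ and every weak\* neighbourhood $W$ of $x^*$, all but finitely many $f_n$ have a $\beta$-subgradient in $W$ at some point within distance $r$ of $x$. Then there are $x_n$ and $x_n^*\in\partial_\beta f_n(x_n)$, defined for all large $n$, with $x_n\to x$ and $x_n^*\to x^*$ weak\*.*

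**Proof.** The space $E\oplus_1\mathbb R$ is WLD and has dual ball $B^*\times[-1,1]$. For a small $r_0>0$, apply Theorem 2.6 to the point $(x^*,0)$ and the sets

$$A_n:=\{(y^*,\|y-x\|):\|y-x\|<r_0,\ y^*\in\partial_\beta f_n(y)\},$$

which are nonempty for large $n$. □

## 3. Converse results

We now show that the hypotheses of Theorems 2.3(b), 2.6 and 2.8 are necessary. A bounded set $M\subseteq E$ is *$\varepsilon$-weakly compact* if its weak\* closure in $E^{**}$ lies in $E+\varepsilon B_{E^{**}}$.

**Proposition 3.1.** [9] *$E$ is a subspace of a WCG space if and only if, for every $\varepsilon>0$, its unit ball $B_E$ is covered by countably many $\varepsilon$-weakly compact sets.*

We also need James's classical construction [14], whose short proof we recall.

**Lemma 3.2.** *Let $M\subseteq E$ be bounded, and suppose its weak\* closure in $E^{**}$ contains a point $x^{**}$ with $\operatorname{dist}(x^{**},E)>\delta>0$. Let $L\subseteq E$ be a finite-dimensional subspace. Then there are $x_k^*\in B^*\cap L^\perp$ and $x_m\in M$ such that*

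$$\langle x_k^*,x_m\rangle>\delta\quad(k\le m),\qquad\langle x_k^*,x_m\rangle=0\quad(k>m).\tag{2}$$

**Proof.** At stage $n$, let $G$ be the span of $L$ and $x_1,\dots,x_{n-1}$. The norm of $x^{**}$ on $G^\perp$ is $\operatorname{dist}(x^{**},G)>\delta$. Choose $x_n^*\in B^*\cap G^\perp$ with $\langle x^{**},x_n^*\rangle>\delta$. Since $x^{**}$ is in the weak\* closure of $M$, some $x_n\in M$ satisfies $\langle x_k^*,x_n\rangle>\delta$ for all $k\le n$. □

**Theorem 3.3.** *For a Banach space $E$ the following are equivalent.*

(a) *$E$ is a subspace of a WCG space.*

(b) *There is a modulus $N$ such that, for all nested $A_n\subseteq B^*$, each $x^*\in\mathcal L_t$ is the limit with modulus $N$ of some $x_n^*\in A_n$.*

(c) *There is a modulus $N$ such that every sequence in $B^*$ has a subsequence converging with modulus $N$.*

(d) *There are functions $\omega_n:E\to[0,\infty)$, tending pointwise to zero, such that every sequence in $B^*$ has a subsequence $(y_k^*)$ satisfying, for some $y^*\in E^*$,*

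$$\Big|\Big\langle\frac1n\sum_{k=1}^ny_k^*-y^*,x\Big\rangle\Big|\le\omega_n(x)\qquad(x\in E,\ n\in\mathbb N).$$

**Proof.** Theorem 2.3 shows that (a) implies (b).

Assume (b), and let $(x_k^*)$ be a sequence in $B^*$. Apply (b) to $A_n:=\{x_k^*:k\ge n\}$ and a weak\* cluster point of the sequence. We get terms $x_{k_n}^*$, with $k_n\ge n$, which converge with modulus $N$. Passing to a subsequence on which $k_n$ increases strictly gives (c), with the same $N$.

By (1), (c) implies (d).

Assume (d) and fix $\varepsilon>0$. The sets $M_n:=\{x\in B_E:\omega_n(x)\le\varepsilon/2\}$ cover $B_E$. Suppose that some $M_n$ is not $\varepsilon$-weakly compact. Lemma 3.2 gives $x_k^*\in B^*$ and $x_m\in M_n$ satisfying (2) with $\delta=\varepsilon/2$. Take a subsequence $(y_k^*)$ of $(x_k^*)$ and a point $y^*$ as in (d).

For fixed $m$ we have $\langle y_k^*,x_m\rangle=0$ for all large $k$. The means converge weak\* to $y^*$, so $\langle y^*,x_m\rangle=0$ for every $m$. For large $m$, however, each of $y_1^*,\dots,y_n^*$ exceeds $\varepsilon/2$ at $x_m$. Thus

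$$\Big\langle\frac1n\sum_{k=1}^ny_k^*-y^*,x_m\Big\rangle>\frac\varepsilon2\ge\omega_n(x_m),$$

a contradiction. So every $M_n$ is $\varepsilon$-weakly compact, and Proposition 3.1 gives (a). □

Weak\* angelicity and weak\* sequential compactness of $B^*$ are different properties, but (b) and (c) show that their uniform versions coincide. Further demands on $N$ single out smaller classes. Part (b) below explains why we bound the number of inaccurate terms rather than the last inaccurate index.

**Theorem 3.4.** (a) *$E$ is WCG if and only if Theorem 3.3(b) holds with a modulus $N$ such that, on some bounded set $\Gamma$ with dense span, $N(\cdot,\varepsilon)$ is bounded for every $\varepsilon>0$.*

(b) *$E$ is separable if and only if, for some modulus $N$, the sequences in Theorem 3.3(b) can always be chosen so that $|\langle x_n^*-x^*,x\rangle|\le\varepsilon$ whenever $n>N(x,\varepsilon)$.*

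**Proof.** (a) Necessity is part of Theorem 2.3. Conversely, suppose $\Gamma$ is not relatively weakly compact. Then Lemma 3.2 gives (2) for some $\delta>0$, with $x_m\in\Gamma$. A subsequence of $(x_k^*)$ converges with modulus $N$, and its limit vanishes at every $x_m$. The number of its terms that exceed $\delta$ at $x_m$ tends to infinity with $m$. Hence $N(x_m,\delta)\to\infty$, a contradiction. So $\Gamma$ is relatively weakly compact and $E$ is WCG.

(b) If $(u_j)$ is dense in $E$, choose $x_n^*\in A_n$ with $|\langle x_n^*-x^*,u_j\rangle|\le1/n$ for $j\le n$. We may take $N(x,\varepsilon):=\max(j,\lceil2/\varepsilon\rceil)$, where $\|x-u_j\|\le\varepsilon/4$.

Conversely, fix $n$ and put

$$M_n:=\{x\in E:N(x,1)<n\},\qquad A:=\{y^*\in B^*:|\langle y^*,x\rangle|>1\text{ for some }x\in M_n\}.$$

If $0\in\overline A$, apply the hypothesis to the constant sequence $A,A,\dots$ and the point $0$. The $n$th term lies in $A$ and is bounded by $1$ in absolute value on $M_n$, which is impossible. So there is a finite-dimensional subspace $G_n\subseteq E$ with $A\cap G_n^\perp=\emptyset$.

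By the Hahn–Banach theorem, $\operatorname{dist}(x,G_n)\le1$ for $x\in M_n$. The sets $M_n$ cover $E$, so every point of $E$ is within distance $1$ of the closed span of $\bigcup_nG_n$. That separable subspace must therefore be $E$. □

For derivatives, concave functions already force the hypothesis.

**Theorem 3.5.** *Let $\beta$ be a bornology on $E$. Suppose there is a modulus $N$ such that, for every concave 1-Lipschitz $f:E\to\mathbb R$, each point of $D_t^\beta f(0)$ is the limit with modulus $N$ of a sequence of $\beta$-derivatives of $f$. Then $E$ is a subspace of a WCG space. The same holds with $\partial_t^\beta f(0)$ and $\beta$-subgradients.*

**Proof.** Suppose $E$ is not such a subspace. By Proposition 3.1 there is $\delta>0$ such that $B_E$ is not covered by countably many $2\delta$-weakly compact sets. Hence, for some integer $q$, the set

$$M:=\{x\in B_E:N(x,\delta/4)\le q\}$$

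is not $2\delta$-weakly compact.

By Auerbach's lemma, choose unit vectors $e_1,e_2$ with biorthogonal functionals $e_1^*,e_2^*$ of norm one. Put $K:=B^*\cap\{e_1,e_2\}^\perp$. Lemma 3.2 gives $x_k^*\in K$ and $x_m\in M$ satisfying (2). With $a_k:=x_k^*+e_1^*/k$, define

$$g_k(y):=\langle a_k,y\rangle+\frac1{2k^2}\quad(k\ge1),\qquad g_0(y):=\min_{z^*\in K}\langle z^*,y\rangle-|\langle e_2^*,y\rangle|,\qquad g:=\inf_{k\ge0}g_k.$$

Then $g$ is a finite-valued infimum of affine functions whose slopes lie in

$$S:=\{a_k:k\ge1\}\cup(K+e_2^*)\cup(K-e_2^*)\subseteq2B^*.$$

So $f:=g/2$ is concave and 1-Lipschitz.

We first show that all subgradients of $g$ lie in $S$. Since $\liminf_kg_k(y)\ge g_0(y)$ and $K$ is weak\* compact, at each $y$ the infimum is attained by one of these affine functions. Let $a\in S$ be its slope. Then $g(y+th)-g(y)\le t\langle a,h\rangle$ for $t>0$. Any $y^*\in\partial_\beta g(y)$ therefore satisfies $\langle y^*,h\rangle\le\langle a,h\rangle$ for all $h$, and so $y^*=a$.

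Next we show that each $a_k$ is a derivative of $g$. We have $g_0(-e_1/k)=0$ and

$$g_j(-e_1/k)=\frac12\Big(\frac1j-\frac1k\Big)^2-\frac1{2k^2}\qquad(j\ge1).$$

At this point $g_k$ is smaller than all the other $g_j$ by a fixed positive amount. The $g_j$ are 2-Lipschitz, so $g=g_k$ nearby and $\nabla_\beta g(-e_1/k)=a_k$.

Let $z^*$ be a weak\* cluster point of $(x_k^*)$, and hence of $(a_k)$. Then $z^*\in D_t^\beta g(0)\subseteq\partial_t^\beta g(0)$, and $z^*$ vanishes at $e_1$, $e_2$ and every $x_m$. Either hypothesis gives $y_n^*\in S$ such that $y_n^*/2\to z^*/2$ with modulus $N$.

Evaluation at $e_2$ shows that $y_n^*=a_{k_n}$ for all large $n$. Evaluation at $e_1$ then shows that $k_n\to\infty$. Choose $q+1$ such indices $n$ with $1/k_n<\delta/2$, and take $m$ larger than all the corresponding $k_n$. For each of these indices, (2) gives

$$\tfrac12\langle y_n^*-z^*,x_m\rangle>\tfrac12(\delta-\delta/2)=\delta/4.$$

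This contradicts $N(x_m,\delta/4)\le q$. □

We turn to selection rules. Let $K$ be a compact Hausdorff space and $\Delta$ the diagonal of $K^2$. In round $n$ of *Gruenhage's game*, the first player chooses an open set $U_n\supseteq\Delta$ in $K^2$ and the second chooses a point of $U_n$. The first player wins if every neighbourhood of $\Delta$ contains all but finitely many terms of the resulting sequence.

**Proposition 3.6.** [12] *$K$ is Corson compact if and only if the first player has a winning strategy.*

A rule that works for all sequences of sets having $0$ in their closures yields such a strategy by a standard duality of games (see [6]). A rule that works only for nested sets is harder to exploit, because a set used to provoke one answer restricts all later sets. The next lemma overcomes this by well-ordering the rule's answers.

**Lemma 3.7.** *Let $0\in S\subseteq B^*$. Let $\sigma$ assign a point of $A_n$ to each finite sequence $A_1,\dots,A_n$ of nonempty subsets of $S$. Suppose that $\sigma(A_1,\dots,A_n)\to0$ weak\* for all nested $A_n\subseteq S$ with $0\in\mathcal L_t$.*

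*Then there are finite sets $G(s)\subseteq E$, indexed by the finite sequences $s$ in $S$, with the following property. If $D\subseteq S$ and $z^*\in\overline D$ vanishes on $G(s)$ for every finite sequence $s$ in $D$, then $z^*=0$.*

**Proof.** We define *admissible* sequences $s$ by induction on their length. Each comes with a nested list $p(s)$, of the same length, of subsets of $S$ having $0$ in their closures. We write $A(s)$ for the last set in the list. The empty sequence is admissible, its list is empty, and $A(\emptyset):=S$.

For admissible $s$, define by transfinite recursion

$$A^\xi:=A(s)\setminus\{a_\eta:\eta<\xi\},\qquad a_\xi:=\sigma(p(s),A^\xi)\in A^\xi,$$

continuing as long as $0\in\overline{A^\xi}$. The points $a_\xi$ are distinct, so the recursion stops at an ordinal $\theta$ with $0\notin\overline{A^\theta}$. Choose a finite set $G(s)$ with

$$G(s)^\perp\cap\overline{A^\theta}=\emptyset.$$

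For $\xi<\theta$, declare $(s,a_\xi)$ admissible, with list $(p(s),A^\xi)$. For inadmissible $s$ put $G(s):=\emptyset$.

Suppose that $D$ and some $z^*\ne0$ violate the conclusion. Fix $x$ with $\langle z^*,x\rangle=1$. We construct admissible sequences $s_n=(d_1,\dots,d_n)$ such that

$$d_n\in D,\qquad\langle d_n,x\rangle>\tfrac12,\qquad z^*\in\overline{D\cap A(s_n)}.$$

The last condition holds for $s_0=\emptyset$.

Given $s=s_n$, use the notation above and put $D_\eta:=D\cap\{a_\xi:\xi<\eta\}$. Since $z^*\in G(s)^\perp$, we have $z^*\notin\overline{A^\theta}$, and so $z^*\in\overline{D_\theta}$. Let $\eta\le\theta$ be least with $z^*\in\overline{D_\eta}$. Choose $a_\xi\in D_\eta$ with $\langle a_\xi,x\rangle>1/2$.

As $\xi<\eta$, we have $z^*\notin\overline{D_\xi}$. But $D\cap A(s)=D_\xi\cup(D\cap A^\xi)$, so $z^*\in\overline{D\cap A^\xi}$. We may therefore take $d_{n+1}:=a_\xi$.

The sets $A(s_n)$ are nested and have $0$ in their closures. Yet $\sigma(A(s_1),\dots,A(s_n))=d_n$ does not tend to zero, a contradiction. □

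**Theorem 3.8.** *For a Banach space $E$ the following are equivalent.*

(a) *$E$ is WLD.*

(b) *Some selection rule satisfies $\sigma(x^*;A_1,\dots,A_n)\to x^*$ weak\* for all nonempty $A_n\subseteq B^*$ and all $x^*\in\operatorname{Li}A_n$.*

(c) *Some selection rule satisfies $\sigma(0;A_1,\dots,A_n)\to0$ weak\* for all nested $A_n\subseteq B^*$ with $0\in\mathcal L_t$.*

**Proof.** Theorem 2.6 shows that (a) implies (b), and (c) is a special case of (b).

Assume (c), and take the sets $G(s)$ of Lemma 3.7 with $S=B^*$. We describe a strategy for the first player in Gruenhage's game on $K=B^*$. If the second player has chosen $(u_k^*,v_k^*)$ for $k<n$, put $d_k:=(u_k^*-v_k^*)/2\in B^*$. Let $G_n$ be the union of the sets $G(s)$ over all sequences $s$ of length at most $n$ in $\{d_k:k<n\}$. This set is finite. The first player chooses

$$U_n:=\{(u^*,v^*)\in K^2:|\langle u^*-v^*,x\rangle|<1/n\text{ for all }x\in G_n\}.$$

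Consider a complete play and put $D:=\{d_n:n\in\mathbb N\}$. For each finite sequence $s$ in $D$, we have $G(s)\subseteq G_n$ for all large $n$. So every cluster point of $(d_n)$ vanishes on all these sets $G(s)$, and is zero by Lemma 3.7.

Hence every cluster point of $(u_n^*,v_n^*)$ lies in $\Delta$. By compactness the first player wins. Propositions 3.6 and 2.1(b) now give (a). □

Derivatives of vector-valued maps are operators, and Theorem 3.8 extends to that setting. A space $F$ is *Asplund* if its separable subspaces have separable duals. By [7, Theorem 2.3], such a space admits a map $\Phi$ from countable subsets of $F$ to countable subsets of $F^*$ with these properties:

(i) the restrictions of the elements of $\Phi(C)$ are dense in the dual of the closed span of $C$;

(ii) $\Phi(\bigcup_kC_k)=\bigcup_k\Phi(C_k)$ whenever $C_1\subseteq C_2\subseteq\cdots$, so that in particular $\Phi$ is monotone.

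**Theorem 3.10** below uses the following convention.

**Definition 3.9.** Give the unit ball $\mathcal B$ of the space of bounded operators from $E$ to $F$ the weak operator topology. Selection rules, lower limits and $\mathcal L_t$ are defined in $\mathcal B$ as they were in $B^*$.

**Theorem 3.10.** *Let $E$ and $F$ be nonzero Banach spaces. Each of the statements 3.8(b) and 3.8(c), read in $\mathcal B$, holds if and only if $E$ is WLD, $F$ is Asplund, and every bounded operator from $E$ to $F$ has separable range.*

**Proof.** Assume the three conditions, and let $\Gamma$ witness that $E$ is WLD. The points in the range of an operator are separated by countably many functionals, so the operator vanishes at all but countably many $\gamma\in\Gamma$.

Follow the proof of Theorem 2.6, with target $T$, selections $T_k$ and $d_k:=T_k-T$. The sets $C_k:=\{d_i\gamma:i\le k,\ \gamma\in\Gamma\}$ are countable. In place of evaluation at the points $\gamma_j(d_k)$, use a fixed enumeration of the functionals

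$$R\mapsto\langle y^*,R\gamma\rangle,\qquad y^*\in\Phi(C_k),\quad\gamma\in\Gamma,\quad d_i\gamma\ne0\text{ for some }i\le k,$$

padded with zero functionals if necessary.

Let $T\in\operatorname{Li}A_n$ and $C:=\bigcup_kC_k$. That proof and (ii) give $\langle y^*,d_n\gamma\rangle\to0$ for all $\gamma\in\Gamma$ and $y^*\in\Phi(C)$. For each $\gamma$, the bounded sequence $(d_n\gamma)$ lies in $C$, so it is weakly null by (i). Since $\Gamma$ has dense span, $T_n\to T$ in $\mathcal B$. This proves 3.8(b), and hence 3.8(c).

Conversely, assume 3.8(c) in $\mathcal B$, and fix unit vectors $y_0\in F$ and $x_0^*\in E^*$. The map $x^*\mapsto x^*\otimes y_0$ embeds $B^*$ in $\mathcal B$, so $E$ is WLD by Theorem 3.8.

Let $V\subseteq F$ be a separable subspace. The map $y\mapsto x_0^*\otimes y$ embeds $B_V$, with its weak topology, in $\mathcal B$. So Lemma 3.7 applies to the space $V^*$ and the set $S=B_V\subseteq B_{V^{**}}$. Take $D$ countable and norm dense in $B_V$. By Goldstine's theorem, $\overline D=B_{V^{**}}$. The lemma then gives a countable subset of $V^*$ with zero annihilator in $V^{**}$. Thus $V^*$ is separable, and $F$ is Asplund.

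Finally, let $T\in\mathcal B$, and let $A$ be the set of members of $\mathcal B$ with separable range. Composing $T$ with the projections of Proposition 2.1(b) shows that $T$ lies in the closure of $A$. Apply the rule to the constant sequence of sets $(A-T)/2$. It yields a sequence in $A$ converging to $T$. Closed subspaces are weakly closed, so $T$ has separable range. □

## 4. Limiting examples

The first example separates the classes characterized above. The other two show that the equality $\mathcal L_t=\mathcal L_\sigma$ need not survive the removal of nestedness or, under Martin's axiom, passage to a product.

**Example 4.1.** Spaces distinguishing Theorems 3.3, 3.4 and 3.8.

A nonseparable Hilbert space satisfies the condition in Theorem 3.4(a) but not the one in 3.4(b). Rosenthal's non-WCG subspace of a WCG space [21] has a modulus as in Theorem 3.3, but none as in 3.4(a). Talagrand [24] constructed a weakly $K$-analytic, hence WLD, space $C(K)$ which is not a subspace of a WCG space. It has a selection rule as in Theorem 3.8, but no modulus as in Theorem 3.3. □

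**Example 4.2.** A space with weak\* angelic dual ball, and sets $A_n\subseteq B^*$ with $0\in\overline{A_n}$ for all $n$, such that no choice of $x_n\in A_n$ is weak\* null.

Let $X$ be separable, contain no copy of $\ell_1$, and have nonseparable dual. The James tree space [15] is an example. Put $E:=X^*$. Then $B^*=B_{X^{**}}$ is weak\* angelic by [18] and [5]. The argument below is in the spirit of Stegall's construction [23].

Choose an uncountable set $S\subseteq B_{X^*}$ with mutual distances at least $1/2$. The ball $B_{X^*}$ is weak\* compact and metrizable. After discarding countably many points, we may assume that every nonempty relatively open subset of $S$ is uncountable. Let $K$ be the weak\* closure of $S$. List the nonempty members of a countable base of $K$ as $(U_n)$, each infinitely often. Put

$$A_n:=\{x\in B_X:\langle\phi,x\rangle>1/5\text{ for some }\phi\in U_n\}\subseteq B^*.$$

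Let $G\subseteq X^*$ be a finite-dimensional subspace. If all of $S\cap U_n$ lay within distance $1/5$ of $G$, then $G$ would contain an infinite bounded $1/10$-separated set. So some $\phi\in U_n$ has $\operatorname{dist}(\phi,G)>1/5$. This distance is the norm of $\phi$ on the annihilator of $G$ in $X$. Hence $A_n$ meets that annihilator. As $G$ was arbitrary, $0\in\overline{A_n}$.

Given $x_n\in A_n$, each of the sets

$$\bigcup_{n\ge m}\{\phi\in U_n:\langle\phi,x_n\rangle>1/5\}\qquad(m\in\mathbb N)$$

is open and dense in $K$. By Baire's theorem some $\phi\in K\subseteq E$ satisfies $\langle\phi,x_n\rangle>1/5$ for infinitely many $n$. □

The properties in Theorems 3.3 and 3.8 pass to finite products, since the classes they characterize do. Compact Fréchet–Urysohn spaces do not, as Simon [22] showed; see Tamano [25] for higher powers under Martin's axiom. Our last example exhibits this failure for dual balls. The recursion is related to the constructions under the continuum hypothesis in [3].

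**Example 4.3.** (Assuming Martin's axiom.) For each $m\ge1$, an Asplund space $E$ such that $\mathcal L_t=\mathcal L_\sigma$ holds for all nested bounded sets in $(E^m)^*$, but not in $(E^{m+1})^*$.

We use only the consequence $\mathfrak p=\mathfrak c$ of the axiom: given fewer than $\mathfrak c$ subsets of $\mathbb N$ whose finite intersections are infinite, some infinite set is contained in each of them up to a finite set.

Let $\mathcal A$ be an infinite maximal almost disjoint family of infinite subsets of $\mathbb N$. Give $\Psi:=\mathbb N\cup\mathcal A$ its usual locally compact topology: integers are isolated, and each $\widehat A:=A\cup\{A\}$ is an open one-point compactification of $A$. Put $Z:=C_0(\Psi,\mathbb R^{m+1})$.

Every finite power of $Z$ embeds in a space $C(K)$ with $K$ scattered of finite height. Such a $C(K)$ is Asplund and has weak\* sequential dual ball [16, Theorem 10]. Consequently all subspaces of these powers are Asplund, and their dual balls are sequentially compact and countably tight. The last property means that a point in the closure of a set lies in the closure of a countable subset.

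We shall choose unit vectors $\theta_A\in\mathbb R^{m+1}$ for $A\in\mathcal A$. With $v_1,\dots,v_{m+1}$ the standard basis, $E\subseteq Z$ will be the closed span of the generators

$$1_{\{j\}}v_i\quad(j\in\mathbb N,\ i\le m+1),\qquad1_{\widehat A}\,\theta_A\quad(A\in\mathcal A).$$

An element of the unit ball $Q$ of $(Z^m)^*$ is an $m$-tuple $\mu=(\mu^1,\dots,\mu^m)$ with $\mu^i\in\ell_1(\Psi,\mathbb R^{m+1})$. We regard it as a map from $Z$ to $\mathbb R^m$. There are $\mathfrak c$ sequences in $Q$, which we list as $(\mu_n^\alpha)_n$ for $\alpha<\mathfrak c$.

At each stage we define countably many of the $\theta_A$. So the set $S_\alpha$ of generators available before stage $\alpha$, including all the $1_{\{j\}}v_i$, has cardinality less than $\mathfrak c$. If $0$ is not a cluster point of $(\mu_n^\alpha)_n$ for pointwise convergence on $S_\alpha$, we do nothing.

Otherwise $\mathfrak p=\mathfrak c$ gives a subsequence tending to zero on $S_\alpha$. A further subsequence converges weak\* to some $\mu\in Q$. This $\mu$ vanishes on $S_\alpha$ and so has no mass on $\mathbb N$. Therefore

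$$\langle\mu^i,1_{\widehat A}\,v\rangle=\mu^i(A)\cdot v\qquad(A\in\mathcal A,\ v\in\mathbb R^{m+1}).$$

Only countably many $A$ have some $\mu^i(A)\ne0$. For each of these for which $\theta_A$ is still undefined, choose $\theta_A$ orthogonal to the $m$ vectors $\mu^1(A),\dots,\mu^m(A)$. Then $\mu$ vanishes on $E$, whatever is chosen later. After the recursion, choose any remaining $\theta_A$ arbitrarily.

We check that the dual ball of $E^m$ is angelic. By translation, scaling and countable tightness, it suffices to find a weak\* null subsequence of any sequence in that ball which clusters at $0$. Lift such a sequence to $Q$ by the Hahn–Banach theorem. The lifted sequence is $(\mu_n^\alpha)_n$ for some $\alpha$. Since $S_\alpha\subseteq E$, stage $\alpha$ produced a subsequence tending to zero on $E$, as required.

In $(E^{m+1})^*$ consider the bounded sequence

$$\phi_j(z_1,\dots,z_{m+1}):=\sum_{i=1}^{m+1}z_i(j)\cdot v_i.$$

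Any finitely many generators vanish simultaneously at infinitely many integers, so $0$ is a weak\* cluster point of $(\phi_j)$.

On the other hand, every infinite $J\subseteq\mathbb N$ meets some $A\in\mathcal A$ in an infinite set. Choose $i$ with $\theta_A\cdot v_i\ne0$. At the vector with $1_{\widehat A}\,\theta_A$ in position $i$ and zero elsewhere, $\phi_j$ takes the value $\theta_A\cdot v_i$ for every $j\in A\cap J$. Thus no subsequence of $(\phi_j)$ is weak\* null. For $A_n:=\{\phi_j:j\ge n\}$ we obtain $0\in\mathcal L_t\setminus\mathcal L_\sigma$. □

## References

[1] D. Amir, J. Lindenstrauss: The structure of weakly compact sets in Banach spaces, Ann. of Math. 88 (1968), 35–46.

[2] S. Argyros, S. Mercourakis: On weakly Lindelöf Banach spaces, Rocky Mountain J. Math. 23 (1993), 395–446.

[3] A. Avilés, G. Martínez-Cervantes, J. Rodríguez: Weak\*-sequential properties of Johnson–Lindenstrauss spaces, J. Funct. Anal. 276 (2019), 3051–3066.

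[4] J. Borwein, S. Fitzpatrick: Weak\* sequential compactness and bornological limit derivatives, J. Convex Anal. 2 (1995), 59–67.

[5] J. Bourgain, D. H. Fremlin, M. Talagrand: Pointwise compact sets of Baire-measurable functions, Amer. J. Math. 100 (1978), 845–886.

[6] S. Clontz: Dual selection games, arXiv:1809.10783.

[7] M. Cúth, M. Fabian: Asplund spaces characterized by rich families and separable reduction of Fréchet subdifferentiability, J. Funct. Anal. 270 (2016), 1361–1378; numbering as in arXiv:1505.07604.

[8] M. Fabian, G. Godefroy, V. Montesinos, V. Zizler: Inner characterizations of weakly compactly generated Banach spaces and their relatives, J. Math. Anal. Appl. 297 (2004), 419–455.

[9] M. Fabian, V. Montesinos, V. Zizler: A characterization of subspaces of weakly compactly generated Banach spaces, J. London Math. Soc. (2) 69 (2004), 457–464.

[10] S. Fitzpatrick, A. S. Lewis: Weak-star convergence of convex sets, J. Convex Anal. 13 (2006), 711–719.

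[11] G. Gruenhage: Infinite games and generalizations of first-countable spaces, General Topology Appl. 6 (1976), 339–352.

[12] G. Gruenhage: Covering properties on $X^2\setminus\Delta$, $W$-sets, and compact subsets of $\Sigma$-products, Topology Appl. 17 (1984), 287–304.

[13] P. Hájek, V. Montesinos, J. Vanderwerff, V. Zizler: Biorthogonal Systems in Banach Spaces, Springer, New York, 2008.

[14] R. C. James: Weak compactness and reflexivity, Israel J. Math. 2 (1964), 101–119.

[15] R. C. James: A separable somewhat reflexive Banach space with nonseparable dual, Bull. Amer. Math. Soc. 80 (1974), 738–743.

[16] G. Martínez-Cervantes: Banach spaces with weak\*-sequential dual ball, Proc. Amer. Math. Soc. 146 (2018), 1825–1832; numbering as in arXiv:1612.05948.

[17] S. Mercourakis: On Cesàro summable sequences of continuous functions, Mathematika 42 (1995), 87–104.

[18] E. Odell, H. P. Rosenthal: A double-dual characterization of separable Banach spaces containing $\ell^1$, Israel J. Math. 20 (1975), 375–384.

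[19] R. C. Olson: Bi-quotient maps, countably bi-sequential spaces, and related topics, General Topology Appl. 4 (1974), 1–28.

[20] J. Rodríguez: Cesàro convergent sequences in the Mackey topology, arXiv:1812.10079.

[21] H. P. Rosenthal: The heredity problem for weakly compactly generated Banach spaces, Compositio Math. 28 (1974), 83–111.

[22] P. Simon: A compact Fréchet space whose square is not Fréchet, Comment. Math. Univ. Carolin. 21 (1980), 749–753.

[23] C. Stegall: The Radon–Nikodym property in conjugate Banach spaces, Trans. Amer. Math. Soc. 206 (1975), 213–223.

[24] M. Talagrand: Espaces de Banach faiblement $K$-analytiques, Ann. of Math. 110 (1979), 407–438.

[25] K. Tamano: Products of compact Fréchet spaces, Proc. Japan Acad. Ser. A 62 (1986), 304–307.

[26] D. Zagrodny: On the weak\* convergence of subdifferentials of convex functions, J. Convex Anal. 12 (2005), 213–219.
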